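\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\T}{^{\mathrm T}}
\newcommand{\xQ}{x_{\mathrm Q}}
\newcommand{\ZQ}{Z_{\mathrm Q}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cY}{\mathcal Y}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{The Exact Error Exponent of In-Context Sampling with a Finite Vocabulary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the exponential-family model of in-context learning, the answer distribution fitted to $n$ demonstrations has an expected divergence of about $r/n$ from the truth, where $r$ is a ratio of Fisher informations. A user, however, sees only the sampled answer. This work asks how close the law of that answer can be brought to the truth. For a finite vocabulary, the smallest divergence is exponentially small. We determine its exponent, in every dimension and for almost every embedding, when the prompt cycles through sufficiently many inputs. The exponent is the value of a plurisubharmonic obstacle problem. It is asymptotic to $\pi^2/(2r)$ for sharp yes/no queries, and it is capped by a finite constant that does not depend on the query. A query that becomes insensitive to the parameter and a query that approaches a demonstration both drive the exponent to this same constant, although in either limit the answer can be sampled without error.
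\end{abstract}

\section{Introduction}
In in-context learning (ICL), a language model reads labeled demonstrations and then answers a query with no update of its weights. Theories of ICL treat it as Bayesian inference \cite{Xie} or as the execution of a learning algorithm \cite{Garg}. Liu, Tang, and Huang \cite{LTH} model it as maximum likelihood estimation followed by sampling. They study the expected excessive risk (EER), which is the mean Kullback--Leibler (KL) divergence between the true and the fitted answer distributions. It is asymptotic to $r/n$, where $r$ compares the Fisher information matrix (FIM) of the query with that of the demonstrations. The ideal, in their account, is an answer drawn from the true distribution.

That ideal does not require an accurate fitted distribution. If the query already appears in the prompt, copying its label gives a perfect sample. We therefore ask how accurately the answer to a \emph{new} query can be sampled, and whether the sensitivity and similarity that govern $r$ also govern this accuracy.

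In statistical terms, the question concerns the deficiency \cite{LeCam} of the demonstrations relative to the query. The closest results that we know are the following. Nacu and Peres \cite{NP} show that a coin of bias $p$ simulates a coin whose bias is an analytic function of $p$, with an exponential tail for the number of tosses. Truncation then gives an exponentially small error. Cui and Liu \cite{CL} average a conditional sampler over its training data, as we do, and obtain error $O(n^{-k})$ for each fixed $k$. Lou, Bresler, and Pananjady \cite{LBP} convert a Gaussian observation into various targets, at a cost in signal-to-noise ratio that is polylogarithmic in the inverse error. These results do not identify the optimal exponent for finite-valued observations.

Our method draws on several classical ideas. The link between approximation rates and complex singularities, and its proof by $\bar\partial$-estimates, come from Bernstein--Walsh--Siciak theory \cite{Lev}. The singularities here are zeros of a partition function, as in \cite{YL}. Duality with signed mixtures has been combined with complex analysis in population recovery \cite{PSW}. Two further difficulties arise in our problem: a sampler must output probabilities, and the sufficient statistic of the prompt is confined to a polytope. The boundary of this polytope turns out to limit the exponent even when the zeros are arbitrarily far away. Our contributions are as follows:
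\begin{itemize}
\item we determine the exact exponent of the sampling error for cyclic prompts with generic embeddings;
\item we show that the exponent saturates at a finite ceiling that is independent of the query, and we relate it to $r$ for sensitive queries; and
\item we give an explicit sampler whose error is exponentially small for arbitrary, possibly all distinct, demonstration inputs.
\end{itemize}

\textit{Notation}: Points of $\CC^K$ are written $z=a+\ii\theta$ with $a,\theta\in\RR^K$. The Euclidean norm is $|\cdot|$, and $\|\nu\|$ is the total variation norm of a complex measure $\nu$. We abbreviate plurisubharmonic to psh. Positive constants $c$ and $C$ do not depend on $n$ and may change from line to line.

\section{Problem Formulation}
Let $\cY$ be a finite set of at least two answers, and let $P_Y$ be a positive distribution on $\cY$. As in \cite{LTH}, the answer to an input $x$ has distribution
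\begin{align*}
P^{(\alpha)}_{Y|X}(y|x)=P_Y(y)\exp\bigl(\alpha\T f(x,y)-b(\alpha,x)\bigr),\qquad \alpha\in\cA .
\end{align*}
The embedding $f(x,y)\in\RR^K$ is known, and $\cA\subset\RR^K$ is compact and convex with nonempty interior. The normalization is $b(\alpha,x)=\log Z(\alpha,x)$, where
\begin{align*}
Z(z,x):=\sum_y P_Y(y)e^{z\T f(x,y)},\qquad z\in\CC^K .
\end{align*}
The inputs $x_1,\dots,x_n$ and the query $\xQ$ are fixed, and the labels $Y_1,\dots,Y_n$ are independent. Put $f_y:=f(\xQ,y)$, $\ZQ(z):=Z(z,\xQ)$, and $g_y(z):=P_Y(y)e^{z\T f_y}/\ZQ(z)$, so that $g(\alpha)$ is the true answer distribution. The FIM is $J(a;x)=\nabla^2b(a,x)$, and $\bar J(a)$ denotes its average over the demonstrations. The EER coefficient of \cite{LTH} is
\begin{align*}
r(a):=\tfrac12\tr\{J(a;\xQ)\bar J(a)^{-1}\}.
\end{align*}

A \emph{sampler} assigns a distribution $\varphi(\cdot|y^n)$ on $\cY$ to each label sequence $y^n$. Define the \emph{sampling risk} and the least bias by
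\begin{align*}
s_n:=\inf_\varphi\sup_{\alpha\in\cA}D_{\mathrm{KL}}\bigl(g(\alpha)\,\big\|\,\EE_\alpha\varphi(\cdot|Y^n)\bigr),\qquad
\delta_n:=\inf_\varphi\sup_{\alpha\in\cA}\max_y\bigl|g_y(\alpha)-\EE_\alpha\varphi(y|Y^n)\bigr| .
\end{align*}
The expectation is inside the divergence in $s_n$, whereas it is outside in the EER. Thus $s_n$ measures the law of the answer when each prompt is used once. Since $g$ is bounded below on $\cA$, Pinsker's inequality and the $\chi^2$ bound on the KL divergence give
\begin{align}\label{eq:bias}
2\delta_n^2\le s_n\le C\delta_n^2 .
\end{align}

The asymptotic results use the following assumptions.
\begin{enumerate}
\item[1.] (cyclic prompt) There is a fixed $d$ such that $x_{i+d}=x_i$ for all $i$.
\item[2.] (non-lattice demonstrations) The countable group $\Gamma$ generated by the differences $f(x_i,y)-f(x_i,y')$ is dense in $\RR^K$.
\item[3.] (generic query) If $e$ is a normal vector of a facet of the polytope $\cP:=\frac1d\sum_{i=1}^d\conv\{f(x_i,y):y\in\cY\}$, then $e\T(f_y-f_{y'})\notin e\T\Gamma$ for all $y\ne y'$.
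\end{enumerate}
If $x_1,\dots,x_d,\xQ$ are distinct and $d(|\cY|-1)>K$, then Assumptions 2 and 3 hold for Lebesgue-almost every embedding. This follows from Kronecker's theorem and the countability of $\Gamma$.

Since $s_n$ is nonincreasing, we may take $n$ to be a multiple of $d$ whenever Assumption 1 is in force. Define
\begin{align*}
\beta(z):=\frac1d\sum_{i=1}^d b(\re z,x_i),\qquad
\lambda(z):=\frac1d\sum_{i=1}^d\log|Z(z,x_i)|,\qquad
\cN:=\{z:\ZQ(z)=0\}.
\end{align*}
Both $\beta$ and $\lambda$ are psh, they agree on $\RR^K$, and $\cN$ has no real points. Assumption 2 implies that $\bar J=\nabla^2\beta$ is positive definite and that $\lambda<\beta$ off $\RR^K$.

\section{Asymptotic Performance of the Sampling Risk}
Assumptions 1 and 2 hold throughout this section. For $E\ge0$, consider the following conditions on a psh function $V$ on $\CC^K$:
\begin{subequations}\label{eq:adm}
\begin{align}
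V&\le\beta\quad\text{everywhere, with equality outside a compact set},\label{eq:adm1}\\
V&\le\beta-E\quad\text{on }\cA,\label{eq:adm2}\\
V&\ge\lambda\quad\text{on }\cN .\label{eq:adm3}
\end{align}
\end{subequations}
Let $E^*$ be the supremum of the $E$ for which some $V$ satisfies all three conditions. Let $E_\infty$ be the supremum when \eqref{eq:adm3} is dropped. The \emph{ceiling} $E_\infty$ depends only on the demonstrations and on $\cA$.

\begin{theorem}\label{thm:main}
Under Assumptions 1--3,
\begin{align*}
\lim_{n\to\infty}-\frac1n\log s_n=2E^* .
\end{align*}
Without Assumption 3, the lower limit is still at least $2E^*$.
\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\begin{remark}
The bias of a sampler extends to complex $z$, and $e^{n(V-\lambda)}$ plays the role of its modulus. The inequality in \eqref{eq:adm1} expresses that probabilities are bounded, and \eqref{eq:adm2} is the required accuracy. Condition \eqref{eq:adm3} says that a sampler cannot reproduce a pole of $g$ that the demonstrations do not have. The equality outside a compact set has an arithmetic origin. Near a facet of $\cP$, the sufficient statistic lies on discrete levels, and a generic query shifts these levels to positions that no prompt can produce.
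\end{remark}

The first corollary describes insensitive queries and queries that resemble a demonstration.

\begin{corollary}\label{cor:ceiling}
The exponent has the following properties:
\begin{enumerate}
\item[(i)] $0<E^*\le E_\infty<\infty$;
\item[(ii)] if $f(\xQ,\cdot)$ tends to a constant function, or to $f(x_i,\cdot)$ for some $i$, then $E^*\to E_\infty$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Let $\chi\ge0$ be smooth and equal to $1$ on $\cA$, with compact support disjoint from $\cN$. Since $\beta$ is strictly psh, $\beta-E\chi$ is psh for small $E$. Hence $E^*>0$.

To bound $E_\infty$, let $V$ satisfy \eqref{eq:adm1} and \eqref{eq:adm2}. Fix $\alpha\in\cA$ and a real unit vector $e$, and put $U(s,t):=(\beta-V)(\alpha+(s+\ii t)e)$. Then $U\ge0$ has compact support, and its distributional Laplacian satisfies $\Delta U\le j(s):=e\T\bar J(\alpha+se)e$. As $\cY$ is finite, $j(s)\le Ce^{-2\gamma|s|}$ for some $\gamma>0$. Let $\psi(s,t):=(1+\cos\gamma t)\cosh\gamma s$ on the strip $|t|\le\pi/\gamma$, and $\psi:=0$ elsewhere. This function is nonnegative and continuously differentiable, and $\Delta\psi=\gamma^2\cosh\gamma s$ on the strip. Therefore
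\begin{align*}
\gamma^2\int_{|t|\le\pi/\gamma}U\le\int U\,\Delta\psi\le\int\psi\,j<\infty .
\end{align*}
By Lemma~\ref{lem:prop} in the Appendix, $U\ge(E-1)/2$ on a fixed disc about the origin. This bounds $E$ and proves (i).

For (ii), fix $E<E_\infty$ and a corresponding $V$. Replacing $V$ by $\max\{V,\beta-E\}$, we may assume that $V$ is bounded on a closed ball $B$ outside which $V=\beta$. In the first limit, $\cN\cap B$ is eventually empty. In the second, $|Z(\cdot,x_i)|=|Z(\cdot,x_i)-\ZQ|$ on $\cN\cap B$, so the supremum of $\lambda$ over this set tends to $-\infty$. In both cases \eqref{eq:adm3} eventually holds.
\end{IEEEproof}

For sensitive queries, the EER coefficient reappears.

\begin{corollary}\label{cor:sharp}
Fix the demonstrations and let the query vary.
\begin{enumerate}
\item[(i)] Let $\cA'\supset\cA$ be bounded and open, and put $r':=\sup_{\cA'}r$. If $r'\to\infty$, then $\liminf r'E^*\ge\pi^2/4$.
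\item[(ii)] Let $\cY=\{0,1\}$ and $f_1-f_0=kv$, where $v\neq0$ and the hyperplane $v^\perp$ meets the interior of $\cA$. Then $E^*\max_{\cA}r\to\pi^2/4$ as $k\to\infty$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Write $|\theta|_a^2:=\theta\T\bar J(a)\theta$. Locally uniformly in $a$,
\begin{align}\label{eq:taylor}
(\beta-\lambda)(a+\ii\theta)=\tfrac12|\theta|_a^2+O(|\theta|^3)\quad\text{as }\theta\to0 .
\end{align}
Let $a+\ii\theta\in\cN$, and let $\xi$ be $\theta\T f_Y$ minus its mean, where $Y\sim g(a)$. Then $\EE\cos\xi=0$. The inequality $\cos\xi\ge\pi/4-\xi^2/\pi$ gives $\EE\xi^2\ge\pi^2/4$, which is the Mandelstam--Tamm bound \cite{MT}. Also $\EE\xi^2=\theta\T J(a;\xQ)\theta\le2r(a)|\theta|_a^2$. Hence every zero with $a\in\cA'$ has $|\theta|_a\ge\rho$, where $\rho^2:=\pi^2/(8r')$.

Fix $\eta\in(0,1)$. Take a smooth nonincreasing function $w$ on $[0,\infty)$ that is constant near $0$, vanishes beyond $2$, and satisfies $w''\le1$, $w(1)\le\frac12$, and $w(0)\ge2-\eta$. It is obtained from $(2-s)_+^2/2$ by flattening near $0$ and averaging small left shifts. Let $0\le\chi\le1$ be smooth, compactly supported in $\cA'$, and equal to $1$ on $\cA$. Put
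\begin{align*}
V:=\beta-(1-\eta)\rho^2\chi(a)\,w(|\theta|_a/\rho).
\end{align*}
The $\theta$-Hessian of the subtracted term is at most $(1-\eta)\bar J(a)$, and its other second derivatives are $O(\rho)$. So $V$ is psh for small $\rho$. At a zero in the support of that term, \eqref{eq:taylor} gives $\beta-V\le(1-\eta)\rho^2/2\le\beta-\lambda$. Thus $E^*\ge(1-\eta)(2-\eta)\rho^2$, which proves (i).

In (ii), $r(a)=\frac12k^2g_0(a)g_1(a)\,v\T\bar J(a)^{-1}v$. It follows that $k^{-2}\max_\cA r\to\kappa/8$, where $\kappa:=\max_{\cA\cap v^\perp}v\T\bar J^{-1}v$. The same computation on $\cA'$, followed by shrinking $\cA'$ to $\cA$, turns (i) into $\liminf k^2E^*\ge2\pi^2/\kappa$.

For the reverse bound, fix an interior point $\alpha$ of $\cA$ in $v^\perp$, and take $a_k\to\alpha$ with $g_1(a_k)=\frac12$. Let $\theta_k$ be the multiple of $\bar J(a_k)^{-1}v$ with $kv\T\theta_k=\pi$. Then $a_k+\ii\theta_k\in\cN$ and $\rho_k^2:=|\theta_k|_{a_k}^2=\pi^2/(k^2v\T\bar J(a_k)^{-1}v)$. Let $V$ satisfy \eqref{eq:adm}. For fixed $L$ and large $k$, the function $\zeta\mapsto(V-\lambda)(a_k+\zeta\theta_k)$ is subharmonic near the rectangle $[-L,L]\times[0,2]$. It is nonnegative at $\zeta=\ii$, at most $-E$ on the bottom side, and at most $(2+o(1))\rho_k^2$ on the other sides by \eqref{eq:taylor}. The harmonic measure of the bottom side from $\ii$ tends to $\frac12$ as $L\to\infty$. Hence $E^*\le(2+o(1))\rho_k^2$. Optimizing over $\alpha$ completes the proof.
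\end{IEEEproof}

\begin{remark}
For a sharp generic yes/no query, put $\ell:=\max_\cA r/n$, the first-order EER of \cite{LTH}. Then
\begin{align*}
s_n=\exp\Bigl(-\frac{\pi^2+o(1)}{2\ell}\Bigr),
\end{align*}
where $n\to\infty$ first and $k\to\infty$ second. In this regime, choosing demonstrations to reduce the worst-case $r$ is also right for sampling. Corollary~\ref{cor:ceiling} shows that the relation fails at the other end. As the query becomes insensitive, $r$ tends to zero and the zeros move to infinity, yet the exponent stays bounded. Similarity to a demonstration meets the same ceiling.
\end{remark}

As an example, let $K=1$, $\cA=[-1,1]$, and let $P_Y$ be uniform on $\{0,1\}$. Let the demonstrations alternate between the logits $\alpha$ and $\sqrt2\alpha$, and let the query have logit $v\alpha$. Theorem~\ref{thm:main} gives the exact exponent for every $v\notin\mathbb Z+\sqrt2\,\mathbb Z$. Since $\bar J(0)=3/8$, it is asymptotic to $3\pi^2/(2v^2)$ as $v\to\infty$. As $v$ tends to $0$, $1$, or $\sqrt2$, it tends to the same finite number $2E_\infty$. At these three values themselves, $s_n=0$ for all $n\ge2$.

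\section{Non-Asymptotic Bound of the Sampling Risk}
The next theorem uses none of Assumptions 1--3. It also supplies the initial sampler in the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:finite}
Suppose that $|f(x,y)|\le c_1$ for $x\in\{x_1,\dots,x_n,\xQ\}$ and all $y$, and that $\bar J\succeq c_2I$ on $\cA$ with $c_2>0$. There is a sampler with $\varphi\ge c$ and
\begin{align*}
\bigl|g_y(\alpha)-\EE_\alpha\varphi(y|Y^n)\bigr|\le Ce^{-cn}\qquad\text{for all }y\in\cY,\ \alpha\in\cA .
\end{align*}
In particular $s_n\le Ce^{-cn}$. The constants depend only on $K$, $P_Y$, $\cA$, $c_1$, and $c_2$.
\end{theorem}
\begin{IEEEproof}
The sampler locates $\alpha$ roughly, and then removes the remaining bias one block of demonstrations at a time. We may assume that $n$ is large.

\emph{Pilot estimate.} Select each index independently with probability $\pi_0:=c_2/(4c_1^2)$. Choose $a\in\cA$ so that $\frac1n\sum_i\nabla b(a,x_i)$ is nearest to $(\pi_0n)^{-1}\sum_{i\text{ selected}}f(x_i,Y_i)$. The former is a $c_2$-strongly monotone function of $a$. By Hoeffding's inequality, for any fixed $\eta>0$ and outside an event of probability $Ce^{-cn}$, we have $|a-\alpha|\le\eta$ and at most $2\pi_0n$ indices are selected. Condition on such an outcome.

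\emph{Blocks.} After the removal of at most $3\pi_0n$ indices, the average FIM at $a$ of the remaining ones is at least $(c_2/4)I$. An average of $L$ independent draws from these FIMs has mean squared Frobenius error at most $c_1^4/L$. For $L:=\lceil64c_1^4/c_2^2\rceil$, some set of at most $L$ remaining indices therefore has total FIM at least $(c_2/8)I$. Repeating this gives $N:=\lfloor\pi_0n/L\rfloor$ disjoint such blocks $B_j$ of unselected indices.

Put $\xi_j:=\sum_{i\in B_j}(f(x_i,Y_i)-\nabla b(a,x_i))$. Its mean is $M_j(\alpha)(\alpha-a)$, where
\begin{align*}
M_j(z):=\int_0^1\sum_{i\in B_j}\nabla^2b\bigl(a+s(z-a),x_i\bigr)\,ds .
\end{align*}
On a polydisc of fixed small radius about $a$, the functions $g_y$, $M_j$, and $M_j^{-1}$ are holomorphic and uniformly bounded. Let $\mathcal H$ be the real Hilbert space of functions in the Hardy space $H^2$ of this polydisc that have real Taylor coefficients at $a$. Group the monomials of $h\in\mathcal H$ by the first variable that divides them. This gives $h(z)-h(a)=(z-a)\T(Dh)(z)$ with $D:\mathcal H\to\mathcal H^K$ bounded. Define $X_jh:=\xi_j\T M_j^{-1}Dh$. Since $M_j$ is symmetric,
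\begin{align}\label{eq:X}
\|X_jh\|\le C\|h\|,\qquad\|\EE X_jh\|\le C\eta\|h\|,\qquad\EE(X_jh)(\alpha)=h(\alpha)-h(a).
\end{align}
For small $\eta$, evaluation at $\alpha$ is uniformly bounded on $\mathcal H$.

\emph{Recursion.} Fix $y$ and a small $\gamma>0$. Set $h_0:=g_y$, $\kappa:=8\|h_0\|/N$, and
\begin{align*}
\gamma_j:=\min\{\gamma,\kappa/\|h_{j-1}\|\},\qquad h_j:=h_{j-1}+\gamma_j(X_jh_{j-1}-h_{j-1}),\qquad \hat g_y:=\sum_{j=1}^N\gamma_jh_{j-1}(a).
\end{align*}
By \eqref{eq:X}, $W_j:=h_j(\alpha)+\sum_{i\le j}\gamma_ih_{i-1}(a)$ is a martingale. It starts at $g_y(\alpha)$, its increments are at most $C/N$, and $W_N=\hat g_y+h_N(\alpha)$.

To bound $h_N$, put $U_j:=\|h_j\|/\kappa$ and $\sigma_j:=\min\{\gamma U_{j-1},1\}$. Then $|U_j-U_{j-1}|\le C\sigma_j$. Apply the inequality $\|h+k\|\le\|h\|+(\langle h,k\rangle+\|k\|^2/2)/\|h\|$. It shows that the conditional mean of $U_j-U_{j-1}$ is at most $-(1-C\eta-C\gamma)\sigma_j\le-\sigma_j/2$. For a sufficiently small constant $\tau\le\gamma$, it follows that
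\begin{align*}
\EE\bigl[e^{\tau U_j}-1\,\big|\,\xi_1,\dots,\xi_{j-1}\bigr]\le e^{\tau U_{j-1}}\Bigl(1-\frac{\tau\sigma_j}4\Bigr)-1\le\Bigl(1-\frac\tau4\Bigr)\bigl(e^{\tau U_{j-1}}-1\bigr),
\end{align*}
where the last step uses $\sigma_j\ge1-e^{-\tau U_{j-1}}$. Since $U_0=N/8$, we get $\tau\EE U_N\le e^{-\tau N/8}$. Hence $\EE|\hat g_y-W_N|\le Ce^{-cn}$.

\emph{Output.} Compute $\hat g_y$ for all answers but one, and define the last entry so that the entries sum to $1$. Let $g_{\min}$ be the minimum of $g_y$ over $y$ and $\cA$. Sample from $\hat g$ if all its entries are at least $g_{\min}/2$. Otherwise, or if too many indices were selected, sample uniformly. By Azuma's inequality for $W_N$ and Markov's inequality for $\hat g_y-W_N$, the uniform distribution is used with probability at most $Ce^{-cn}$. Since $W_N$ is bounded and has mean $g_y(\alpha)$, the bias is at most $Ce^{-cn}$. The $\chi^2$ bound then gives the claim about $s_n$.
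\end{IEEEproof}

\section{Conclusion}
An answer can be sampled with exponentially small error in the same model in which the EER decays as $1/n$. For cyclic prompts and generic embeddings of a finite vocabulary, we identified the exponent as the value of an obstacle problem. Fisher information determines this value for sharp yes/no queries, while the finite vocabulary imposes a ceiling that no generic query exceeds. We have not determined the exponent for queries that violate Assumption 3, and we know no closed form for the ceiling.

\appendix[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:bias}, it suffices to show that $\delta_n$ has exponent $E^*$. For the converse, we turn accurate samplers into a function satisfying \eqref{eq:adm}. For achievability, we use such a function as a weight in a $\bar\partial$-problem, and convert the solution into a small correction of the sampler of Theorem~\ref{thm:finite}.

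\subsection{Preliminaries}
Let $T:=\sum_{i\le n}f(x_i,Y_i)$, let $\mu_n$ be its law at parameter $0$, and let $Z_n(z):=\prod_{i\le n}Z(z,x_i)$. At parameter $\alpha$, the value $t$ has probability $\mu_n(t)e^{\alpha\T t-n\beta(\alpha)}$. For $m>0$ and a compactly supported complex measure $\nu$ on $\RR^K$, put
\begin{align*}
p_{\nu,m}(t):=\int e^{\alpha\T t-m\beta(\alpha)}\,d\nu(\alpha).
\end{align*}
The map $\nabla\beta$ is a diffeomorphism of $\RR^K$ onto the interior of $\cP$. We use three standard facts about the rate function $R(u):=\sup_a\{a\T u-\beta(a)\}$.

(F1) $R$ is convex and nonnegative, vanishes at $u_0:=\nabla\beta(0)$, and is H\"older continuous of order $7/8$ on $\cP$. Indeed, $R(u)$ is the minimum of $\frac1d\sum_iD_{\mathrm{KL}}(Q_i\|P_Y)$ subject to $\frac1d\sum_i\EE_{Q_i}f(x_i,Y)=u$. The feasible set is Lipschitz in $u$ for the Hausdorff distance \cite{Hof}, and entropy is H\"older of every order below $1$.

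(F2) $T$ takes at most $n^C$ values, and $\mu_n(t)\le e^{-nR(t/n)}$. If $u$ lies in a facet $F$, there is $t\in nF$ with $|t-nu|\le C$ and $\mu_n(t)\ge n^{-C}e^{-nR(u)}$. To find it, round the minimizers $Q_i$ in (F1) to types without enlarging their supports.

(F3) For fixed $\gamma>0$ and large $n$, we have $\mu_n\{t:|t-nu|\le\gamma\}\ge cn^{-K/2}e^{-nR(u)}$, uniformly for $u$ in a compact subset of the interior of $\cP$. This is a form of Stone's local limit theorem \cite{Stone}. To verify it, take a real Schwartz function $\phi\not\equiv0$ with $|\phi|\le1$ and compact spectrum, and put $k(v):=(1-|v|^2/\gamma^2)\phi(v/\delta)^2$. Then $k$ lies below the indicator of the ball of radius $\gamma$, has compact spectrum, and has positive integral for small $\delta$. Let $\nabla\beta(a)=u$. Since $\lambda<\beta$ off $\RR^K$, Fourier inversion and Laplace's method give $\EE_ak(T-nu)\sim(2\pi n)^{-K/2}\det\bar J(a)^{-1/2}\int k$ uniformly. Tilting back to parameter $0$ gives the claim.

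\begin{lemma}\label{lem:prop}
Let $\cB\subset\RR^K$ be compact and convex with nonempty interior, and let $\eta>0$. There is $\delta>0$ with the following property. If $V$ is psh and at most $\beta$ on the complex $1$-neighborhood of $\cB$, and $V\le\beta-E$ on $\cB$ with $E\ge0$, then $V\le\beta-(1-\eta)E+\eta$ on the complex $\delta$-neighborhood of $\cB$.
\end{lemma}
\begin{IEEEproof}
By convexity, each $\alpha\in\cB$ is a corner of a parallelepiped $\alpha+L[0,1]^K\subset\cB$, with $L$ in a fixed compact set of invertible matrices. Shrink these matrices so that $\alpha+L\mathbb D^K$, where $\mathbb D$ is the unit disc, lies in the $1$-neighborhood and $\beta$ oscillates by at most $\eta$ on it. Let $\beta_+$ be the supremum of $\beta$ there. Let $\omega$ be the harmonic measure of the slit in $\mathbb D\setminus[0,1)$, extended by $1$ on the slit. The two-constants theorem, applied in one variable at a time, gives $V(\alpha+L\zeta)\le\beta_+-E\prod_k\omega(\zeta_k)$. Finally, $\omega(\zeta)\to1$ as $\zeta\to0$.
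\end{IEEEproof}

\subsection{Converse}
Suppose that, for infinitely many $n$, some sampler has bias at most $e^{-nE_1}$ on $\cA$. Only these $n$ are considered below. Fix $0<E<E_1$. We show that $E\le E^*$.

Fix an answer $y_0$. Let $\varphi(t)$ be the probability of returning $y_0$ given $T=t$, which does not depend on $\alpha$ by sufficiency. Define
\begin{align}\label{eq:G}
G_n(z):=\sum_{y,t}P_Y(y)\bigl(\varphi(t)-\mathbf 1\{y=y_0\}\bigr)\mu_n(t)\,e^{z\T(t+f_y)} .
\end{align}
At real points, $G_n$ is $\ZQ Z_n$ times the bias at $y_0$. On $\cN$, it equals $-P_Y(y_0)e^{z\T f_{y_0}}Z_n(z)$. Within any fixed bounded set, therefore,
\begin{align}\label{eq:Gbounds}
|G_n|\le Ce^{n\beta},\qquad |G_n|\le Ce^{n(\beta-E_1)}\ \text{on }\cA,\qquad |G_n|\ge ce^{n\lambda}\ \text{on }\cN .
\end{align}
The main step is the next lemma. It says that accurate samplers prevent signed mixtures of the prompt distributions from peaking near the boundary of $\cP$.

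\begin{lemma}\label{lem:boundary}
There is a compact subset $S$ of the interior of $\cP$ such that, for all $m>0$, all $\nu$ on $\cA$, and all $u\in\cP$,
\begin{align}\label{eq:max}
|p_{\nu,m}(mu)|e^{-mR(u)}\le\max\Bigl\{\max_{u'\in S}|p_{\nu,m}(mu')|e^{-mR(u')},\ e^{-mE}\|\nu\|\Bigr\}.
\end{align}
\end{lemma}
\begin{IEEEproof}
Fix $E_2\in(E,E_1)$. By \eqref{eq:Gbounds} and Lemma~\ref{lem:prop}, there is $\tau>0$ such that
\begin{align}\label{eq:room}
|G_n|\le Ce^{n(\beta-E_2)}\quad\text{within distance $\tau$ of }\cA .
\end{align}
For each facet $F$, let $l_F$ be the affine function equal to $0$ on $F$ and $1$ at $u_0$. Put $l:=\min_Fl_F$ and $h_s(u):=(1-s)u+su_0$. Every $u\in\cP$ equals $h_{l(u)}(u')$ for some $u'\in\partial\cP$.

We choose a small $\sigma>0$, then a small $\epsilon\in(0,1)$ depending on $\sigma$, and take $S:=\{l\ge\epsilon\}$. Suppose that \eqref{eq:max} fails for some $m$ and $\nu$. After rescaling $\nu$, we have $\|\nu\|\le e^{mE}$, and $w(u):=m^{-1}\log|p_{\nu,m}(mu)|$ satisfies $w\le R$ on $\cP$, with equality at a point $u_1$ where $l(u_1)<\epsilon$. Below, the constants in $O(\sigma)$ do not depend on $m$ or $\nu$, but $c$ and $C$ in Steps 2 and 3 may.

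\emph{Step 1: moving the peak to a facet.} Maximize
\begin{align*}
\Psi(s,u):=w(h_s(u))-R(u)-\sigma l(u)^{3/4}-s
\end{align*}
over $[0,1]\times\cP$. By (F1), $w(h_s(u))\le R(h_s(u))\le R(u)$. Also $\Psi(0,u_1)\ge-\sigma\epsilon^{3/4}$. Hence a maximizer $(s,u_2)$ has $s\le\sigma$ and $l_2:=l(u_2)\le\epsilon$. Write $u_2=h_{l_2}(u')$ with $u'\in\partial\cP$. Then $h_s(u_2)=h_{s'}(u')$ for $s':=s+l_2-sl_2$, and (F1) gives
\begin{align*}
0\ge\Psi(s',u')-\Psi(s,u_2)\ge\sigma l_2^{3/4}-Cl_2^{7/8}-l_2 .
\end{align*}
For small $\epsilon$, this forces $l_2=0$. So $u_2$ lies in a facet $F$. With $\kappa:=w(h_s(u_2))-R(u_2)\in[-\sigma,0]$, maximality gives
\begin{align}\label{eq:touch}
w(h_s(u))-\kappa\le R(u)+\sigma l_F(u)^{3/4}\quad\text{on }\cP,\qquad\text{with equality at }u_2 .
\end{align}

\emph{Step 2: passing from $m$ to $n$.} Put $k:=\lfloor n/(2m)\rfloor$, $L(t):=nl_F(t/n)$, and
\begin{align*}
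p(t):=e^{-n\kappa}\bigl|p_{\nu,m}\bigl(mh_s(t/n)\bigr)\bigr|^{2k}\ge0 .
\end{align*}
The function $p_{\nu,m}$ is smooth and does not depend on $n$, so a bounded change of $t$ changes the modulus inside the power by $O(1/n)$. Thus \eqref{eq:touch} and (F2) give, for all $t\in n\cP$ and all $y,y'$,
\begin{align}\label{eq:p}
\mu_n(t)\,p(t+f_y-f_{y'})\le Ce^{\sigma n^{1/4}L(t)^{3/4}},\qquad\qquad\sum_{t\in nF}\mu_n(t)p(t)\ge n^{-C}.
\end{align}
Expand the $2k$-th power as an integral over $2k$ points of $\cA$. Their mean lies in $\cA$, and the mean of their $\beta$-values is at least the value of $\beta$ at their mean. Hence, for large $n$, we have $p=p_{\nu',n}$, where $\nu'$ is supported within $O(\sigma)$ of $\cA$ and $\|\nu'\|\le e^{n(E+O(\sigma))}$.

\emph{Step 3: isolating one level.} Write $l_F(u)=l_F(0)-e\T u$, where $e$ is an outer normal of $F$. Then
\begin{align*}
L(T)=\sum_{i\le n}\Bigl(\max_ye\T f(x_i,y)-e\T f(x_i,Y_i)\Bigr).
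\end{align*}
The terms are nonnegative and belong to a fixed finite subset of $e\T\Gamma$. Consider the levels $v=L(t+f_y-f_{y'})$, where $t$ is a value of $T$. They lie in a set $\Sigma$, independent of $n$, that has finitely many points below any given number. By Assumption 3, $v=0$ exactly when $y=y'$ and $t\in nF$. If $v>0$, then $C_0^{-1}\le v\le C_0n$ and $L(t)\le C_0v$, where $C_0$ depends only on the embedding.

Ivanov and Totik \cite{IT} show that, for every $D$, there is a polynomial of degree at most $D$ that equals $1$ at $0$ and has modulus at most $C'e^{-c'D|\xi|^{3/2}}$ at each $\xi\in[-1,1]$, with absolute constants $c',C'>0$. Its even part is $Q(\xi^2)$, where $Q(0)=1$ and $|Q(\xi)|\le C'e^{-c'D\xi^{3/4}}$ on $[0,1]$. Define
\begin{align*}
q(v):=Q(1-e^{-v/n})\prod_{v'\in\Sigma,\ v'<0}\frac{e^{-v/n}-e^{-v'/n}}{1-e^{-v'/n}} .
\end{align*}
Then $q(0)=1$, and $q$ vanishes at the negative levels. A suitable $D=O(\sigma)n$ gives
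\begin{align}\label{eq:q}
|q(v)|\le n^Ce^{-2\sigma n^{1/4}(C_0v)^{3/4}},\qquad0\le v\le C_0n .
\end{align}
As a polynomial in $e^{-v/n}$, the function $q$ has degree $O(\sigma)n$ and is bounded by $n^C$ on $[0,1]$. Its coefficients therefore have total modulus at most $e^{O(\sigma)n}$ for large $n$. Consequently, for each $y'$,
\begin{align*}
p(t-f_{y'})\,q\bigl(L(t-f_{y'})\bigr)=p_{\nu'',n}(t),
\end{align*}
where $\nu''$ is again supported within $O(\sigma)$ of $\cA$ and $\|\nu''\|\le e^{n(E+O(\sigma))}$.

If $\sigma$ is small in terms of $\tau$ and $E_2-E$, then $\int G_ne^{-n\beta}d\nu''$ is exponentially small by \eqref{eq:room}. Expand this integral using \eqref{eq:G}. The negative levels contribute nothing. By \eqref{eq:p} and \eqref{eq:q}, the positive levels contribute at most $n^Ce^{-\sigma n^{1/4}}$. The remaining level gives
\begin{align*}
\Bigl|\sum_{t\in nF}\bigl(\varphi(t)-\mathbf 1\{y'=y_0\}\bigr)\mu_n(t)p(t)\Bigr|\le e^{-cn^{1/4}} .
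\end{align*}
Apply this with $y'=y_0$ and with some $y'\ne y_0$, and subtract. The result is $\sum_{t\in nF}\mu_n(t)p(t)\le2e^{-cn^{1/4}}$, which contradicts \eqref{eq:p}.
\end{IEEEproof}

We now construct $V$. Choose $M$ so that $\nabla\beta(a)\notin S$ whenever $|a|\ge M$. Fix such an $a$, and put $u:=\nabla\beta(a)$. By \eqref{eq:max} and Hahn--Banach separation in the space of continuous functions on $\cA$, there is a measure $\omega$ on $S$ with $\|\omega\|\le1$ such that
\begin{align*}
H_{a,m}(z):=e^{m(z\T u-R(u))}-\int_Se^{m(z\T u'-R(u'))}\,d\omega(u')
\end{align*}
satisfies $|H_{a,m}|\le2e^{m(\beta-E)}$ on $\cA$. Everywhere, $|H_{a,m}|\le2e^{m\beta}$. When $\re z=a$, the first term has modulus $e^{m\beta(a)}$. The integral is exponentially smaller as $m\to\infty$, because $u\notin S$ is the only maximizer of $a\T u'-R(u')$.

Let $V_1$ be the upper semicontinuous regularization of $\sup_{a,m}m^{-1}\log(|H_{a,m}|/2)$. It is psh, is at most $\beta$, and equals $\beta$ for $|\re z|\ge M$. Lemma~\ref{lem:prop} shows that the bound $V_1\le\beta-E$ on $\cA$ survives the regularization.

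Let $0\le\chi\le1$ be smooth and compactly supported on $\RR^K$, with $\chi(0)=1$. For large $\Theta$, the function $V_2:=\beta-E\chi(\theta/\Theta)$ is psh on $\{|\re z|<M+1\}$. Hence $\max\{V_1,V_2\}$ is psh on $\CC^K$ and satisfies \eqref{eq:adm1} and \eqref{eq:adm2}. Let $B$ be an open ball containing the compact set in \eqref{eq:adm1}.

Finally, with $C$ from \eqref{eq:Gbounds} and $s:=1-E/E_1$, put $V_3:=(1-s)n^{-1}\log(|G_n|/C)+s\beta$ on $B$. Then $V_3\le\beta$, and $V_3\le\beta-E$ on $\cA$. The difference $\beta-\lambda$ has a positive lower bound on $\cN\cap B$, so \eqref{eq:Gbounds} gives $V_3\ge\lambda$ there for large $n$. The function equal to $\max\{V_1,V_2,V_3\}$ on $B$ and to $\beta$ elsewhere is psh and satisfies \eqref{eq:adm}. Thus $E\le E^*$.

\subsection{Achievability}
Assumption 3 is not used in this part. Let $V$ satisfy \eqref{eq:adm} with some $E_1>0$, and fix $0<E<E_1$. We construct samplers with bias $O(e^{-nE})$.

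Choose $M$ so that $V=\beta$ outside the ball of radius $M-2$ about the origin, and let $B:=\{z:|z|\le M\}$. Define
\begin{align*}
\beta_M(z):=\max_{a'\in\RR^K,\,|a'|\le M}\bigl\{\beta(a')+\nabla\beta(a')\T(\re z-a')\bigr\},\qquad\psi(z):=\sqrt{1+|\re z|^2}.
\end{align*}
The function $\beta_M$ is convex and Lipschitz, is at most $\beta$, and equals $\beta$ on $B$. The next lemma converts a small entire function into a small statistic.

\begin{lemma}\label{lem:lift}
Let $\epsilon>0$, and let $H=H_n$ be entire with $\int_{\CC^K}|H|^2e^{-2n\beta_M-\psi}\le Ce^{-2\epsilon n}$. For large $n$, there is a function $\omega$ with $|\omega|\le e^{-\epsilon n/4}$ such that $|\EE_\alpha\omega(T)-H(\alpha)/Z_n(\alpha)|\le2e^{-nE}$ on $\cA$.
\end{lemma}
\begin{IEEEproof}
The function $H$ is square integrable on every tube with bounded base. By the Paley--Wiener theorem for tubes \cite[Ch.~III]{SW}, it has the form $H(z)=\int h(t)e^{z\T t}dt$, and Plancherel's identity gives
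\begin{align*}
\int|h(t)|^2\int e^{2a\T t-2n\beta_M(a)-\psi(a)}\,da\,dt\le Ce^{-2\epsilon n}.
\end{align*}
Let $S_M:=\conv\{\nabla\beta(a):|a|\le M\}$. Since $\beta_M$ is at most the support function of $S_M$, the inner integral diverges when $t$ is at distance at least $1$ from $nS_M$. So $h$ is supported in $nS'$, for a fixed compact subset $S'$ of the interior of $\cP$. For $t\in nS'$, restrict the inner integral to the ball of radius $1/n$ about $(\nabla\beta)^{-1}(t/n)$. This bounds it below by $cn^{-K}e^{2nR(t/n)}$. The Cauchy--Schwarz inequality then gives
\begin{align}\label{eq:h}
\int|h(t)|e^{nR(t/n)}\,dt\le Cn^Ke^{-\epsilon n}.
\end{align}

Let $\nu$ be a measure on $\cA$ with $\|\nu\|=1$, and put $p:=p_{\nu,n}$. We claim that, for large $n$ and all $u\in S'$,
\begin{align}\label{eq:sampling}
|p(nu)|e^{-nR(u)}\le e^{\epsilon n/2}\sum_t\mu_n(t)|p(t)|+e^{-nE}.
\end{align}
Let $\nabla\beta(a)=u$. For a large constant $\Lambda$, define
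\begin{align*}
q(v):=p(nu+v)\exp\bigl(-nR(u)-a\T v-\Lambda|v|^2/n\bigr).
\end{align*}
The left side of \eqref{eq:sampling} is $|q(0)|$, which we may assume exceeds $e^{-nE}$. The function $q$ is a mixture, of total weight at most $1$, of the Gaussians $\exp((\alpha-a)\T v-\Lambda|v|^2/n)$. If $C_0$ bounds $|\alpha-a|$, then $q$ and its Fourier transform satisfy
\begin{align*}
|q(v)|\le e^{C_0|v|-\Lambda|v|^2/n},\qquad|\hat q(\xi)|\le(\pi n/\Lambda)^{K/2}e^{n(C_0^2-|\xi|^2)/(4\Lambda)} .
\end{align*}
By the first bound, a maximizer $v_*$ of $|q|$ has $|v_*|/n$ as small as we wish once $\Lambda$ is large. By the second, there is a constant $\Theta\ge1$ such that the frequencies $|\xi|>\Theta$ contribute at most $e^{-n(E+1)}$ to $q$ and $\nabla q$. Bernstein's inequality for the remaining band-limited part gives $\sup|\nabla q|\le2\Theta|q(v_*)|$. Hence $|q|\ge|q(0)|/2$ within distance $1/(4\Theta)$ of $v_*$. Now (F3) yields
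\begin{align*}
\sum_t\mu_n(t)|p(t)|\ge c\,|q(0)|\,n^{-K/2}\exp\bigl(nR(u)+a\T v_*-nR(u+v_*/n)\bigr).
\end{align*}
For large $\Lambda$, the exponent is at least $-\epsilon n/3$. This proves \eqref{eq:sampling}.

Combining \eqref{eq:h} and \eqref{eq:sampling}, we obtain, for large $n$ and every $\nu$ on $\cA$,
\begin{align*}
\Bigl|\int\frac H{Z_n}\,d\nu\Bigr|=\Bigl|\int h\,p_{\nu,n}\,dt\Bigr|\le e^{-\epsilon n/4}\sum_t\mu_n(t)|p_{\nu,n}(t)|+e^{-nE}\|\nu\| .
\end{align*}
The right side is the support function of the convex set of continuous functions $\alpha\mapsto\EE_\alpha\omega(T)+k(\alpha)$ with $|\omega|\le e^{-\epsilon n/4}$ and $|k|\le e^{-nE}$. By the Hahn--Banach theorem, $H/Z_n$ lies in the uniform closure of this set.
\end{IEEEproof}

\emph{The initial sampler.} Apply Theorem~\ref{thm:finite} to the first $d\lfloor n/(2d)\rfloor$ demonstrations, with the real ball of radius $M$ as the parameter set. Call the resulting sampler $\varphi_0\ge c$. Fix an answer $y$, and let $\Phi$ be the entire extension of $Z_n(\alpha)\EE_\alpha\varphi_0(y|Y^n)$. At least half of the cycles are unused, and their partition functions factor out of $\Phi$. Hence $|\Phi|\le e^{n(\beta+\lambda)/2}$.

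Apply Lemma~\ref{lem:prop} to $n^{-1}\log(|\ZQ(g_yZ_n-\Phi)|/C)$ on that real ball. It gives $\delta,c_0>0$ such that $\ZQ\ne0$ and $|g_yZ_n-\Phi|\le Ce^{n(\beta-c_0)}$ on $B\cap\{|\theta|\le\delta\}$. Decrease $c_0$ so that $\beta-\lambda\ge2c_0$ on the rest of $B$.

\emph{The weight.} Put $s:=1-E/E_1$ and $\epsilon:=sc_0/2$. Let $V'$ equal $(1-s)V+s\beta$ on $B$ and $\beta_M$ elsewhere. It is psh and at most $\beta_M$. It is at most $\beta-E$ on $\cA$ and at least $\lambda+4\epsilon$ on $\cN\cap B$. Convolve $V'$ with a radial mollifier of small radius and subtract $2\epsilon$. By the sub-mean-value property and upper semicontinuity, the resulting smooth psh function $W$ satisfies
\begin{align}\label{eq:W}
V'-2\epsilon\le W\le\beta_M-\epsilon\ \text{on }\CC^K,\qquad W<\beta-E\ \text{on }\cA,\qquad W>\lambda\ \text{on }\cN\cap B .
\end{align}

\emph{Removing the poles.} Take smooth cutoffs $0\le\chi_1,\chi_2\le1$ that do not depend on $n$. The first is supported in the interior of $B$ and equals $1$ for $|z|\le M-1$. The second vanishes near $\cN\cap B$, and $1-\chi_2$ is supported in the open set $\{W>\lambda,\ |\theta|>\delta\}$. Put
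\begin{align*}
\tilde H:=\chi_1\,(\chi_2\,g_yZ_n-\Phi).
\end{align*}
The bracket has modulus at most $Ce^{n(\beta-c_0)}$ on $B$. Where $\bar\partial\chi_1\ne0$, we have $W\ge\beta-c_0$. Where $\bar\partial\chi_2\ne0$, we have $W>\lambda$. Thus the compactly supported form $\bar\partial\tilde H$ satisfies $|\bar\partial\tilde H|\le Ce^{nW}$.

We use H\"ormander's estimate \cite[Lemma~4.4.1]{Hor}. If the complex Hessian of a smooth function $\Omega$ on $\CC^K$ is at least $\varrho(z)I$, with $\varrho$ positive and continuous, then for each $\bar\partial$-closed $(0,1)$-form $F$ with $\int|F|^2e^{-\Omega}/\varrho<\infty$ there is $v$ such that $\bar\partial v=F$ and $\int|v|^2e^{-\Omega}\le2\int|F|^2e^{-\Omega}/\varrho$. Take $\Omega:=2nW+\psi$ and $F:=\bar\partial\tilde H$. Since $\psi$ is strictly psh, $\varrho$ can be chosen independently of $n$. Hence $\int|v|^2e^{-2nW-\psi}\le C$.

By \eqref{eq:W}, the entire function $H:=\tilde H-v$ satisfies the hypothesis of Lemma~\ref{lem:lift}. On a fixed neighborhood of $\cA$, both cutoffs equal $1$, so $v$ is holomorphic there. The mean value inequality and \eqref{eq:W} give
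\begin{align}\label{eq:final}
|H-(g_yZ_n-\Phi)|=|v|\le Ce^{n(\beta-E)}\quad\text{on }\cA .
\end{align}

\emph{The corrected sampler.} Let $\omega_y$ be the function that Lemma~\ref{lem:lift} provides for this $H$. For all answers $y$ but one, set $\varphi(y|Y^n):=\varphi_0(y|Y^n)+\re\omega_y(T)$, and give the remaining mass to the last answer. Since $\varphi_0\ge c$ and the corrections tend to zero uniformly, $\varphi$ is a sampler for large $n$. The bias of $\varphi_0$ at $y$ is $(g_yZ_n-\Phi)/Z_n$. By \eqref{eq:final} and Lemma~\ref{lem:lift}, the bias of $\varphi$ is therefore $O(e^{-nE})$ on $\cA$. Letting $E$ and $E_1$ increase to $E^*$ completes the proof. \hfill$\blacksquare$

\end{document}
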